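# Infinite-Horizon Initial State Privacy and Linear Models in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the output of a continuous, time-invariant, discrete-time system on a compact set can be published forever with a finite differential privacy budget for its initial state. The mechanism may be any randomized function of that state, and accuracy is measured in mean square at each time. Every accuracy is attainable with a finite budget if and only if the outputs are generated by a nonexpansive linear system on a Hilbert space, followed by a static, weakly continuous readout. This linear system can be taken time-invariant when the dynamics are onto, but not in general. On connected sets, private release with unbiased noise of bounded variance is equivalent to a time-invariant linear immersion of finite gain. For observable systems, the optimal growth rate of the budget tends to the topological entropy as the error tends to zero. For $C^1$-generic diffeomorphisms on connected trapping regions with observable $C^1$ outputs, finite budgets at every accuracy force contraction in a Riemannian metric. As an application, we characterize the nonexpansive linear families whose parameters can be protected.

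## 1 Introduction

A device that publishes measurements may run for years, and each new sample reveals more about the state from which it started. Differential privacy [2] accounts for this by a budget, which should remain finite over the life of the device. For nonlinear systems, the available guarantees of this kind rest on incremental stability, and the certified budget can grow exponentially when stability is absent. Such growth could be a property of the system, or it could come from the mechanism and its analysis. This paper separates the two by giving conditions that are necessary and sufficient over all mechanisms.

### Literature Review

For linear systems, differential privacy has been developed for filtering [3], consensus [4] and initial values [5]. Necessary and sufficient conditions for structured Gaussian and Laplacian noise under affine constraints appear in [6]. For nonlinear systems, sufficient conditions have been obtained from contraction [7] and incremental output stability [8].

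Our starting point is the work of Liu, Kawano, Xie and Cao [1]. They define adjacency by a Riemannian distance, calibrate independent Laplacian noise to an incremental output gain, and bound this gain by contraction analysis. With bounded noise, their budget is finite only if the gains are summable. In their oscillator example it grows like $1.1^k$. They give no lower bounds.

For static data, the connection between privacy and factorization through Hilbert space is known. Edmonds, Nikolov and Ullman [10] characterize the sample complexity of finitely many locally private queries, up to logarithmic factors, by an approximate factorization norm. Their mechanism uses a variant of the randomizer of [9]. Related results cover unbiased estimation [11] and constant-cost communication [12]. Lemma 3.3 below adapts this principle. These works do not address what such a factorization implies about a dynamical system.

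Finite-dimensional linear immersions are studied in Koopman theory [13, 14]. Systems represented by unitary operators in the weak topology are studied in topological dynamics [15, 16], from which we borrow a direct sum construction and a Stone–Weierstrass argument. We also use the Banach limit method of Sz.-Nagy [17], as in the theory of multipliers on amenable groups [18]. Topological entropy is known to govern data rates in state estimation [19]. To our knowledge, the equivalence between privacy and the existence of linear models is new.

### Contribution

For continuous time-invariant systems on compact sets, we prove the following.

1. Every accuracy is attainable with a finite budget exactly when the system has a *Wiener model*, consisting of nonexpansive linear dynamics and a weakly continuous readout. If the dynamics are onto, the model can be taken time-invariant (Theorem 3.5). This hypothesis cannot be removed (Proposition 3.7).
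2. On connected sets, the least unbiased noise equals the least gain of a linear immersion, up to a factor that depends only on the budget and the adjacency relation (Theorem 3.9).
3. For observable systems at high accuracy, the optimal linear growth rate of the budget approaches the topological entropy. On connected sets, an attractor that is not global forces at least logarithmic growth (Theorem 3.10).
4. For $C^1$-generic diffeomorphisms on connected trapping regions with observable $C^1$ outputs, the strict contraction condition of [1] is necessary as well as sufficient for finite budgets at every accuracy (Theorem 3.11).
5. A continuous, compact, connected family of nonexpansive linear systems admits such budgets exactly when its unit-circle eigenvalues do not depend on the parameter (Theorem 4.1). For the oscillator of [1] at small error, the optimal budget is $\log k+O(1)$ (Proposition 5.1).

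### Organization

Section 2 states the problem, and Section 3 proves the characterizations and growth bounds. Section 4 treats system parameters, and Section 5 revisits the example of [1]. Section 6 concludes.

### Notation

We write $\mathbb Z_+=\{0,1,\dots\}$ and $y_{[j,k]}=(y_j,\dots,y_k)$. The Euclidean norm is $|\cdot|$, and logarithms are natural. Hilbert spaces are real and separable, so their closed balls are compact and metrizable in the weak topology. Linear maps are bounded, and $A$ is *nonexpansive* if $\|A\|\le1$. For a linear map $V$ into $\mathbb R^m$, let $\|V\|_F^2=\sum_{i=1}^m\|V^*e_i\|^2$. Shannon entropy, mutual information and the binary entropy function are denoted by $\mathrm{Ent}$, $I$ and $\chi$.

## 2 Preliminaries

Let $\mathcal M$ be a manifold with Riemannian metric $\tilde P$ and distance $d$, and let $\mathcal C\subset\mathcal M$ be nonempty and compact. Consider

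$$x_{k+1}=f(x_k),\qquad h_k(x_0):=h(x_k),\tag{1}$$

where $f:\mathcal C\to\mathcal C$ and $h:\mathcal C\to\mathbb R^m$ are continuous. The system is *observable* if the functions $h_k$, $k\in\mathbb Z_+$, separate the points of $\mathcal C$.

A *mechanism* is a Markov kernel that assigns to each initial state $x$ a law $\mathbb P_x$ for the published sequence $y=(y_k)_{k\in\mathbb Z_+}$ in $\mathbb R^m$. The Laplacian mechanism $y_k=h_k(x)+v_k$ of [1] is one example. We also allow noise that is correlated in time and depends on $x$. Our lower bounds cover all such mechanisms, and our constructions assume that the publisher knows $x$.

**Definition 2.1.** Fix $\zeta>0$, and call $x,x'\in\mathcal C$ *adjacent* if $d(x,x')\le\zeta$. The *budget* $\epsilon_k\in[0,\infty]$ of a mechanism is the least number such that

$$\mathbb P_x(y_{[0,k]}\in\mathcal S)\le e^{\epsilon_k}\,\mathbb P_{x'}(y_{[0,k]}\in\mathcal S)$$

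for all adjacent $x,x'$ and measurable $\mathcal S$. The mechanism is *$(\epsilon,\delta)$-private* if $\mathbb P_x(y\in\mathcal S)\le e^\epsilon\mathbb P_{x'}(y\in\mathcal S)+\delta$ for all such pairs and all measurable sets of sequences. It is *$\epsilon$-private* if this holds with $\delta=0$. ◁

By the monotone class theorem, $\epsilon$-privacy is equivalent to $\sup_k\epsilon_k\le\epsilon$.

**Definition 2.2.** A mechanism is *$\sigma$-accurate* if $\mathbb E_x|y_k-h_k(x)|^2\le\sigma^2$ for all $x$ and $k$. Its *bias* is $\sup_{x,k}|\mathbb E_xy_k-h_k(x)|$. System (1) is *privatizable* if, for every $\sigma>0$, some $\sigma$-accurate mechanism is $\epsilon$-private for a finite $\epsilon$. ◁

Fix a partition of $\mathcal C$ into $N$ nonempty Borel cells of diameter at most $\zeta$, and a point $x^{(j)}$ in each cell. Given a mechanism, put $\mathbb Q=N^{-1}\sum_j\mathbb P_{x^{(j)}}$. For every $x$,

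$$\mathbb P_x\le Ne^{\epsilon_k}\mathbb Q\quad\text{on events determined by }y_{[0,k]}.\tag{2}$$

The next example shows that stability alone does not decide privatizability.

**Example 2.3.** Let $\mathcal C=\mathbb R\cup\{\infty\}$ be the circle, embedded in the plane by the output $h(x)=(1-x^2,\,2x)/(1+x^2)$. Then $|h(x)-h(\infty)|^2=4/(1+x^2)$.

For $f(x)=x+1$, states arbitrarily close to the equilibrium $\infty$ travel around the whole circle, so the system is not incrementally stable. Moreover, $\sum_k|h_k(x)-h_k(\infty)|$ diverges for finite $x$. Independent Laplacian noise of bounded variance therefore has an unbounded budget. Nevertheless, Theorem 3.9 gives an unbiased $\epsilon$-private mechanism of bounded variance for every $\epsilon>0$.

For $f(x)=2x$, every trajectory again converges. In this case Theorem 3.10 shows that every sufficiently accurate mechanism has an unbounded budget. ◁

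## 3 Differential Privacy Analysis

The property that distinguishes these two maps is the following.

**Definition 3.1.** A *Wiener model* of (1) consists of a Hilbert space with closed unit ball $\mathcal B$, nonexpansive linear operators $A_k$, and a weakly continuous map $\psi:\mathcal B\to\mathbb R^m$. We require that for every $x\in\mathcal C$ there is $\xi_0\in\mathcal B$ with

$$\xi_{k+1}=A_k\xi_k,\qquad \psi(\xi_k)=h_k(x),\qquad k\in\mathbb Z_+.$$

The model is *time-invariant* if $A_k$ does not depend on $k$. ◁

Weak continuity is essential. A readout that is only norm continuous could compute any output from a stored copy of $x_0$ and a clock.

We pass between mechanisms and models through factorizations.

**Definition 3.2.** An *$\eta$-factorization* with constants $a,b>0$ consists of a Hilbert space $\mathcal K$, linear maps $V_k:\mathcal K\to\mathbb R^m$ and vectors $p_x\in\mathcal K$ such that

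$$\|V_k\|_F\le a,\qquad\|p_x\|\le b,\qquad|V_kp_x-h_k(x)|\le\eta$$

for all $k$ and $x$. ◁

For given $V_k$, the admissible pairs $(x,p)$ form a closed subset of the product of $\mathcal C$ and a weakly compact ball. We may therefore choose $x\mapsto p_x$ to be Borel.

**Lemma 3.3.**

(a) *Given an $\eta$-factorization and $\epsilon>0$, there is an $\epsilon$-private mechanism with $\mathbb E_xy_k=V_kp_x$ and*

$$\mathbb E_x|y_k|^2\le\frac\pi2\,\frac{a^2b^2}{\tanh^2(\epsilon/2)}.$$

(b) *If a $\sigma$-accurate mechanism is $(\epsilon,\delta)$-private with $\epsilon<\infty$ and $\delta<1$, then an $\eta$-factorization exists with $\eta=\sigma/\sqrt{1-\delta}$.*

*Proof.* (a) We use a Gaussian form of the randomizer of [9]. Let $(G(v))_{v\in\mathcal K}$ be a centered Gaussian process with $\mathbb E[G(v)G(v')]=\langle v,v'\rangle$, and put $\kappa=\tanh(\epsilon/2)$. On input $x$, draw $G$ from the law with density

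$$1+\kappa\,\frac{\|p_x\|}{b}\operatorname{sgn}G(p_x)\tag{3}$$

relative to the Gaussian law. Publish

$$y_k=\sqrt{\pi/2}\,\frac b\kappa\,\big(G(V_k^*e_i)\big)_{i=1}^m.$$

Any two densities (3) have ratio at most $(1+\kappa)/(1-\kappa)=e^\epsilon$. Under the Gaussian law,

$$\|p\|\,\mathbb E[G(v)\operatorname{sgn}G(p)]=\sqrt{2/\pi}\,\langle v,p\rangle,\qquad\mathbb E[G(v)^2\operatorname{sgn}G(p)]=0.$$

These identities give the mean and the second moment.

(b) For $x$ in cell $j$, the measure $\min(\mathbb P_x,e^\epsilon\mathbb P_{x^{(j)}})$ has mass at least $1-\delta$. Normalize it to a probability measure, and let $p_x$ be its density with respect to $\mathbb Q$. Then $0\le p_x\le Ne^\epsilon/(1-\delta)$.

Take $\mathcal K=L^2(\mathbb Q)$ and $V_kp=\int y_kp\,d\mathbb Q$. We have $\|V_k\|_F^2=\int|y_k|^2d\mathbb Q\le(\sigma+\max|h|)^2$. By Jensen's inequality,

$$|V_kp_x-h_k(x)|^2\le\int|y_k-h_k(x)|^2p_x\,d\mathbb Q\le\frac{\sigma^2}{1-\delta}.\qquad\square$$

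The mechanism in (a) protects all pairs of states, whether adjacent or not. It can be sampled by drawing $G$ independently of $x$, keeping it with probability one half of (3), and otherwise replacing it by $-G$. The initial state thus enters the entire publication through one random sign.

The maps $V_k$ in (b) need not be related to one another. The next lemma turns them into dynamics.

**Lemma 3.4.** *Given an $\eta$-factorization, there are a Hilbert space $\mathcal H$, nonexpansive operators $A_k$, a linear map $H:\mathcal H\to\mathbb R^m$, and vectors $\xi_x$ with $\|\xi_x\|\le b$, such that*

$$|HA_{k-1}\cdots A_0\xi_x-h_k(x)|\le\eta\quad\text{for all }k,x.$$

*If $f$ is onto, one can also arrange that $A_k=A$ for all $k$, that $\|H\|_F\le a$, and that $\bigcap_k\ker HA^k=\{0\}$.*

*Proof.* Define isometries $J_k:\mathcal K\to\mathcal H:=\mathbb R^m\oplus\mathcal K$ by

$$J_kp=\big(a^{-1}V_kp,\ (\mathrm{Id}-a^{-2}V_k^*V_k)^{1/2}p\big).$$

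The first claim holds with $A_k=J_{k+1}J_k^*$, $\xi_x=J_0p_x$ and $H(u,p)=au$.

Now let $f$ be onto. Let $\mathrm{LIM}$ be a Banach limit, that is, a positive, normalized, shift-invariant linear functional on bounded sequences. For finitely supported sequences $\alpha=(\alpha_k)_{k\in\mathbb Z_+}$ in $\mathbb R^m$, set

$$T_j\alpha=\sum_kV_{k+j}^*\alpha_k,\qquad\langle\alpha,\alpha'\rangle=\mathrm{LIM}_j\langle T_j\alpha,T_j\alpha'\rangle.$$

Let $\mathcal H$ be the completion modulo null vectors. The right shift $S$ satisfies $T_jS=T_{j+1}$, so it induces an isometry of $\mathcal H$. Let $c_i$ be the class of $(e_i,0,0,\dots)$. The vectors $S^kc_i$ span a dense subspace, and

$$\sum_i\|c_i\|^2=\mathrm{LIM}_j\|V_j\|_F^2\le a^2.$$

Put $A=S^*$ and $H\xi=(\langle c_i,\xi\rangle)_i$. Then $\|A\|\le1$, $\|H\|_F\le a$, and $\bigcap_k\ker HA^k=\{0\}$.

Given $x$, choose $w_j\in\mathcal C$ with $f^j(w_j)=x$. By the Cauchy–Schwarz inequality, the functional

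$$\alpha\mapsto\mathrm{LIM}_j\langle T_j\alpha,p_{w_j}\rangle$$

is bounded by $b\|\alpha\|$. Let $\xi_x\in\mathcal H$ represent it. Then $\|\xi_x\|\le b$ and

$$HA^k\xi_x=\mathrm{LIM}_j\,V_{k+j}p_{w_j}.$$

Each term on the right is within $\eta$ of $h_{k+j}(w_j)=h_k(x)$. Hence so is the Banach limit. $\square$

We can now state the main result.

**Theorem 3.5.** *The following are equivalent for system (1).*

1. *It is privatizable.*
2. *There is $\delta<1$ such that, for every $\sigma>0$, some $\sigma$-accurate mechanism is $(\epsilon,\delta)$-private with $\epsilon<\infty$.*
3. *For all $\epsilon,\eta>0$, there is an $\epsilon$-private mechanism with bias at most $\eta$ and $\sup_{x,k}\mathbb E_x|y_k|^2<\infty$.*
4. *It has a Wiener model.*

*If $f$ is onto, these conditions are equivalent to the existence of a time-invariant Wiener model.*

*Proof.* Let (F) be the statement that an $\eta$-factorization exists for every $\eta>0$. Clearly 1 implies 2, and Lemma 3.3 gives $2\Rightarrow(\mathrm F)\Rightarrow3$. Under 3, the average of $n$ independent runs is $n\epsilon$-private and has mean square error at most $\eta^2+O(1/n)$, uniformly in $x$ and $k$. Hence 3 implies 1.

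Assume (F). For each $j\ge1$, apply Lemma 3.4 with $\eta=2^{-j}$ to obtain a linear system on $\mathcal H_j$ with output map $H_j$. Rescale its states and $H_j$ so that the initial vectors have norm at most $2^{-j}$. The direct sum of these systems is nonexpansive, and its initial vectors lie in the unit ball. It is time-invariant if $f$ is onto.

Let $\pi_j$ be the nearest-point projection of $\mathbb R^m$ onto the ball of radius $2^{1-j}$ about the origin. For $\xi=(\xi^{(j)})_j$, define

$$\psi(\xi)=H_1\xi^{(1)}+\sum_{j\ge1}\pi_j\big(H_{j+1}\xi^{(j+1)}-H_j\xi^{(j)}\big).$$

This is a uniformly convergent series of weakly continuous maps. Along the trajectory associated with $x$, we have $|H_j\xi_k^{(j)}-h_k(x)|\le2^{-j}$. Each $\pi_j$ therefore leaves its argument unchanged, and the series telescopes to $h_k(x)$. This proves 4 and the final assertion.

Conversely, assume 4 and fix $\eta>0$. By the Stone–Weierstrass theorem on the weakly compact ball $\mathcal B$, the map $\psi$ is uniformly within $\eta$ of a polynomial in finitely many linear functionals. If this polynomial has degree $D$, it can be written as $WE(\xi)$, where $W$ is linear and

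$$E(\xi)=(1,\xi,\xi^{\otimes2},\dots,\xi^{\otimes D}).$$

The operators $B_k=\bigoplus_{r=0}^DA_k^{\otimes r}$ are nonexpansive and satisfy $E(A_k\xi)=B_kE(\xi)$. Thus

$$V_k=WB_{k-1}\cdots B_0,\qquad p_x=E(\xi_0)\tag{4}$$

is an $\eta$-factorization, with $\|V_k\|_F\le\|W\|_F$ and $\|p_x\|\le\sqrt{D+1}$. $\square$

Condition 4 involves neither $\zeta$ nor $\tilde P$. These choices affect the size of the budget, but not its finiteness. Also, $f$ always maps the global attractor $\bigcap_kf^k(\mathcal C)$ onto itself. A privatizable system therefore always has a time-invariant Wiener model on that attractor.

The theorem gives a simple necessary condition: long-run averages of the output must depend continuously on the initial state.

**Corollary 3.6.** *Let (1) be privatizable. Let $F_j=\sum_kw_{jk}h_k$ be finite real combinations with $\sum_k|w_{jk}|\le1$. If $F_j\to F$ pointwise, then $F$ is continuous.*

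*Proof.* Take an $\eta$-factorization. Along a subsequence, the maps $\sum_kw_{jk}V_k$ converge pointwise on $\mathcal K$ to a linear map $W$. If $|V_kp-h_k(x)|\le\eta$ for all $k$, then $|Wp-F(x)|\le\eta$.

Let $x_i\to x$. Every weak limit point $p$ of $(p_{x_i})$ satisfies this hypothesis at $x$, because each $h_k$ is continuous. Hence $\limsup_i|F(x_i)-F(x)|\le2\eta$, and $\eta$ is arbitrary. $\square$

Surjectivity is needed for the last assertion of Theorem 3.5.

**Proposition 3.7.** *Some privatizable system on a compact subset of $\mathbb R$ has no time-invariant Wiener model.*

*Proof.* Call a graph on $\mathbb Z_+$ *admissible* if, in every dyadic interval, the edges between the two halves form a matching. We first find an admissible graph for which no bounded vectors $a_t,b_k$ in a Hilbert space satisfy

$$\big|\langle a_t,b_k\rangle-\mathbf 1_{t\sim k}\big|\le\tfrac14\quad\text{for all }t<k.\tag{5}$$

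We count as in [20]. On $n=2^r$ vertices, there are at least

$$\prod_{j<r}\big((2^j)!\big)^{2^{r-j-1}}=2^{\Omega(nr^2)}$$

admissible graphs. Suppose (5) holds with norms at most $R$. The Johnson–Lindenstrauss lemma [21] reduces the dimension to $O_R(r)$ while changing all inner products by less than $1/10$. Rounding to a fixed net of size $2^{O_R(r)}$ changes them by less than another $1/10$. The rounded vectors determine the graph, so at most $2^{O_R(nr)}$ graphs arise. For each integer $R$, some finite admissible graph therefore fails. Placing these graphs on disjoint dyadic intervals gives the required graph.

For $t\in\mathbb Z_+$ and integers $s>4^t$, define a binary sequence $u^{t,s}$ by

$$u_n^{t,s}=1\iff n+s=4^k\text{ for some neighbor }k\text{ of }t.$$

Let $\mathcal C$ be the closure of these sequences in $\{0,1\}^{\mathbb Z_+}$, viewed as a subset of the Cantor set. Let $f$ be the left shift and $h$ the first symbol.

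Fix $(t,s)$, and let $o$ be the least integer with $4^o\ge s$. Each one in $u^{t,s}$ comes from an edge with $t<o\le k$. Let $J$ be the smallest dyadic interval containing $t$ and $k$. There are two cases.

- If $o$ is in the right half of $J$, then $t$ and $o$ determine $J$, and hence $k$. Each sequence has at most one position of this kind.
- If $o$ is in the left half, then $k>o$, so the position $n=4^k-s$ lies in $[3\cdot4^{k-1},4^k)$. Thus $n$ determines $k$, $s$, $o$, $J$ and finally $t$. Call $(t,s)$ the *owner* of $n$.

Take an orthonormal basis indexed by the positions and the pairs $(t,s)$. Assign to $u^{t,s}$ the vector $e_{(t,s)}$, adding $e_n$ if it has a position $n$ of the first kind. Let $V_n$ be the sum of the coordinates at $n$ and at its owner, if there is one. This is a $0$-factorization, and weak compactness extends it to $\mathcal C$. The system is therefore privatizable.

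Suppose it had a time-invariant Wiener model. Then (4), applied to $u^{t,4^t+1}$, would give a nonexpansive $B$, a vector $c$ and bounded vectors $p_t$ with

$$\big|\langle B^{4^k-4^t-1}p_t,c\rangle-\mathbf 1_{t\sim k}\big|\le\tfrac14\qquad(t<k).$$

By the Sz.-Nagy dilation theorem [18], there is an orthogonal operator $U$ on a larger space with $\langle B^np,c\rangle=\langle U^np,c\rangle$ for $n\ge0$. The vectors $a_t=U^{-4^t-1}p_t$ and $b_k=U^{-4^k}c$ then satisfy (5), a contradiction. $\square$

The noise in [1] has mean zero. Imposing this requirement corresponds to replacing the nonlinear readout by an affine one.

**Definition 3.8.** A *linear immersion* of (1) consists of a Hilbert space $\mathcal H$, linear maps $A:\mathcal H\to\mathcal H$ and $H:\mathcal H\to\mathbb R^m$, a vector $c\in\mathbb R^m$, and a weakly continuous map $\Phi:\mathcal C\to\mathcal H$, such that

$$\Phi\circ f=A\Phi,\qquad h=c+H\Phi.$$

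Its *gain* is $\sup_k\|HA^k\|_F\cdot\sup_x\|\Phi(x)\|$. Let $\Gamma\in[0,\infty]$ be the infimum of the gains. ◁

A finite gain says that the lifted linear system is output incrementally bounded in the sense of [1, Definition 3.1], with a bound that does not grow in time.

When $\mathcal C$ is connected, any two states are joined by a chain of at most $L$ adjacent pairs, for some finite $L\ge1$. Let $\sigma^*(\epsilon)$ be the infimum of those $\sigma$ for which an unbiased, $\sigma$-accurate, $\epsilon$-private mechanism exists.

**Theorem 3.9.** *If $\mathcal C$ is connected, then for every $\epsilon>0$,*

$$\frac{\Gamma}{e^{L\epsilon}-1}\ \le\ \sigma^*(\epsilon)\ \le\ \sqrt{\frac\pi2}\,\frac{\Gamma}{\tanh(\epsilon/2)}.\tag{6}$$

*In particular, $\sigma^*(\epsilon)$ is finite if and only if $\Gamma$ is. If $f$ is onto, restricting to immersions with $\|A\|\le1$ does not change $\Gamma$.*

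*Proof.* For the upper bound, apply Lemma 3.3(a) to $h-c$ with $V_k=HA^k$ and $p_x=\Phi(x)$, and add $c$ to the publication.

For the lower bound, take an unbiased, $\sigma$-accurate, $\epsilon$-private mechanism. Fix $x_*\in\mathcal C$, and let $q_x=d\mathbb P_x/d\mathbb P_{x_*}$. Almost everywhere, the three numbers $q_x$, $q_{x'}$ and $1$ are within a factor $e^{L\epsilon}$ of one another. Hence

$$|q_x-q_{x'}|\le b:=e^{L\epsilon}-1.$$

On $\mathcal K=L^2(\mathbb P_{x_*})$, define $V_kp=\int(y_k-h_k(x_*))\,p\,d\mathbb P_{x_*}$. Then $\|V_k\|_F\le\sigma$, and unbiasedness gives

$$V_k(q_x-q_{x'})=h_k(x)-h_k(x').$$

Average this identity over $x'=f^j(x_*)$, $0\le j<J$. Along a subsequence of $J$, the averages of $q_{x'}$ converge weakly to some $\bar q$, and the averages of $h(x')$ converge to some $c$. Since $h$ is bounded, the averages of $h_k(x')$ converge to the same $c$ for each $k$. Thus $p_x=q_x-\bar q$ satisfies

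$$V_kp_x=h_k(x)-c,\qquad\|p_x\|\le b.\tag{7}$$

Project each $p_x$ onto the closed span of the vectors $V_k^*e_i$. This preserves (7). It also makes $x\mapsto p_x$ weakly continuous, because this map is bounded and its inner products with the spanning vectors are continuous. For $\rho\in(0,1)$, put

$$\Phi(x)=\big(\rho^jp_{f^j(x)}\big)_{j\ge0}\in\ell^2(\mathbb Z_+;\mathcal K).$$

Let $\mathcal H$ be the closed span of $\Phi(\mathcal C)$, let $A$ be $\rho^{-1}$ times the left shift, and let $H\xi=V_0\xi^{(0)}$. This is a linear immersion. The identity $HA^k\xi=V_k\xi^{(0)}$ holds on $\Phi(\mathcal C)$, hence on $\mathcal H$. The gain is therefore at most $\sigma b/\sqrt{1-\rho^2}$. Letting $\rho\to0$ proves (6).

Finally, let $f$ be onto. An immersion of finite gain gives a $0$-factorization of $h-c$. Lemma 3.4 converts it into a nonexpansive system with $HA^k\xi_x=h_k(x)-c$ and no larger gain. The vectors $A\xi_x$ and $\xi_{f(x)}$ have the same outputs, so they are equal. The vectors $A^{*k}H^*e_i$ span a dense subspace, so $x\mapsto\xi_x$ is weakly continuous as before. $\square$

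As $\epsilon\to0$, the ratio of the two bounds in (6) tends to $\sqrt{2\pi}L$. This is about $2.51$ when all states are adjacent.

For the map $x\mapsto x+1$ in Example 2.3, take $\Phi(x)=(h_k(x)-h(\infty))_k\in\ell^2$ with the left shift. Since $\|\Phi(x)\|^2\le4(1+\pi)$ and $\|H\|_F=\sqrt2$, we obtain $\Gamma<6$.

We next ask how fast the budget must grow when it cannot remain finite. Let $R(\sigma)$ be the infimum of $\limsup_k\epsilon_k/k$ over $\sigma$-accurate mechanisms, and let $\mathrm{ent}(f)$ be the topological entropy of $f$ on $\mathcal C$.

**Theorem 3.10.** *Let (1) be observable.*

(a) *$R(\sigma)\le\mathrm{ent}(f)$ for all $\sigma>0$, and $R(\sigma)\to\mathrm{ent}(f)$ as $\sigma\to0$.*

(b) *Let $\mathcal C$ be connected. Suppose that a nonempty relatively open set $U\subset\mathcal C$ satisfies $f(\overline U)\subset U$, and that some trajectory never enters $U$. For every $\tau\in(0,1)$, there are $\sigma_0>0$ and $c$ such that every $\sigma_0$-accurate mechanism satisfies*

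$$\epsilon_k\ge\tau\log k-c\quad\text{for all }k\ge1.$$

*Proof.* We use two observations. First, (2) bounds the relative entropy of each law of $y_{[0,k]}$ with respect to its law under $\mathbb Q$. For any random initial state, it follows that

$$I(x_0;y_{[0,k]})\le\epsilon_k+\log N.\tag{8}$$

Second, let $D_1,\dots,D_r$ be disjoint compact subsets of $\mathcal C$. By observability and compactness, there are $\ell$ and $\gamma>0$ such that their images under $(h_0,\dots,h_\ell)$ are at least $2\gamma$ apart. If $x_k\in D_i$, choosing the image nearest to $y_{[k,k+\ell]}$ recovers $i$, except with probability at most

$$(\ell+1)\sigma^2/\gamma^2.\tag{9}$$

This holds for each initial state and each such $k$.

(a) Fix an invariant probability measure $\nu$, a Borel partition $\mathcal P$ with $r$ elements, and $\beta\in(0,1/2)$. Choose compact subsets $D_i$ of the elements, with total measure at least $1-\beta/2$. Draw $x_0$ from $\nu$, and let $s_k$ label the element containing $x_k$.

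For small $\sigma$, (9) recovers each $s_k$ with error probability at most $\beta$. Also, $\mathrm{Ent}(s_0,\dots,s_k)\ge(k+1)\,\mathrm{ent}_\nu(f,\mathcal P)$, where $\mathrm{ent}_\nu(f,\mathcal P)$ is the entropy rate of $(s_k)$. Fano's inequality and (8) give

$$\epsilon_{k+\ell}+\log N\ge(k+1)\big(\mathrm{ent}_\nu(f,\mathcal P)-\chi(\beta)-\beta\log r\big).\tag{10}$$

The variational principle [22] states that $\mathrm{ent}(f)=\sup_{\nu,\mathcal P}\mathrm{ent}_\nu(f,\mathcal P)$. Hence $\liminf_{\sigma\to0}R(\sigma)\ge\mathrm{ent}(f)$.

For the upper bound, fix $\gamma,\beta\in(0,1)$. Let $E_j$ be a smallest set whose orbits follow every orbit within distance $\gamma$ for $j$ steps. By the definition of entropy, $\limsup_jj^{-1}\log|E_j|\le\mathrm{ent}(f)$.

Divide time into blocks of lengths $1,2,3,\dots$. In block $j$, publish the outputs of the first element of $E_j$ that follows the true orbit during that block. With probability $\beta$, decided once at the start, use independent uniform elements of the $E_j$ instead. This mechanism is $\sigma$-accurate when $\gamma$ and $\beta$ are small.

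Under any initial state, every choice of the first $J$ elements has probability between $\beta/\prod_{j\le J}|E_j|$ and $1$. If $k$ is in block $J$, then

$$\epsilon_k\le\log(1/\beta)+\sum_{j\le J}\log|E_j|.$$

Since $\sum_{j\le J}j=k+O(\sqrt k)$, this proves (a).

(b) The sets $U_t=f^{-t}(U)$ are nonempty, open and different from $\mathcal C$, and $\overline{U_t}\subset U_{t+1}$. By connectedness, there is $w_t\in U_{t+1}\setminus U_t$. Its trajectory lies in $D_1=\mathcal C\setminus U$ up to time $t$, and in $D_2=f(\overline U)$ from time $t+2$ onward.

Let $s$ be uniform on $\{0,\dots,2^J-1\}$, and take $x_0=w_{2s}$. Then $x_{2r}\in D_1$ if $s\ge r$, and $x_{2r}\in D_2$ otherwise.

We now use the standard argument for the greater-than problem [23]. Given the preceding binary digits of $s$, the next digit is the answer to one comparison $s\ge r$, where $r<2^J$ is determined by those digits. For small $\sigma$, (9) answers this comparison with error probability at most $\beta<1/2$. The chain rule and Fano's inequality give

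$$\mathrm{Ent}\big(s\mid y_{[0,2^{J+1}+\ell]}\big)\le J\chi(\beta).$$

By (8), $\epsilon_{2^{J+1}+\ell}\ge J(\log2-\chi(\beta))-\log N$. Choose $\beta$ with $\chi(\beta)\le(1-\tau)\log2$, and use that $\epsilon_k$ is nondecreasing. $\square$

Example 2.3 shows that privacy is possible without contraction. We end this section by showing that such examples are exceptional among diffeomorphisms.

**Theorem 3.11.** *Let $\mathcal M$ be a compact connected manifold without boundary. There is a residual set of $C^1$ diffeomorphisms $f$ of $\mathcal M$ with the following property. Let $\mathcal C$ be compact and connected with $f(\mathcal C)\subset\operatorname{int}\mathcal C$, and let $h$ be a $C^1$ output on $\mathcal M$ that is observable on $\mathcal C$. Then exactly one of the following holds.*

(a) *All trajectories in $\mathcal C$ converge uniformly and exponentially to one equilibrium, and $\Gamma<\infty$. Moreover, a continuous Riemannian metric $P$ and a constant $\lambda\in(0,1)$ satisfy*

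$$Df(x)^\top P(f(x))\,Df(x)\preceq\lambda^2P(x),\qquad x\in\mathcal C.$$

(b) *There are $\sigma_0>0$ and $c$ such that every $\sigma_0$-accurate mechanism has $\epsilon_k\ge\frac12\log k-c$ for all $k\ge1$.*

*Proof.* We use three published properties of $C^1$-generic diffeomorphisms.

- All periodic points are hyperbolic, by the Kupka–Smale theorem [22].
- Periodic points are dense in the nonwandering set [24].
- The chain recurrence class of a periodic point equals its homoclinic class [25]. The latter is the closure of the transverse intersections of the stable and unstable manifolds of its orbit.

Under (a), the system is privatizable by Theorems 3.9 and 3.5, so (b) fails.

Conversely, suppose (b) fails. Then (10) shows that $f$ has zero entropy on $\mathcal C$. The set $\Lambda=\bigcap_kf^k(\mathcal C)$ is compact, connected, invariant and contained in $\operatorname{int}\mathcal C$. It contains a nonwandering point, so $\operatorname{int}\mathcal C$ contains a periodic point $p$. The orbit of $p$ and its unstable manifold lie in $\Lambda$, since their backward iterates eventually remain in $\mathcal C$.

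Fix $x\in\Lambda$ and $\gamma>0$. Let $U$ be the set of endpoints of chains $x=w_0,\dots,w_n$ in $\mathcal C$ with $n\ge1$ and $d(f(w_i),w_{i+1})<\gamma$. This set is nonempty and relatively open, and $f(\overline U)\subset U$. By Theorem 3.10(b), every trajectory enters $U$. Compactness then gives $f^k(\mathcal C)\subset U$ for some $k$, so $\Lambda\subset U$. Since $x$ and $\gamma$ were arbitrary, $\Lambda$ lies in the chain recurrence class of $p$.

A transverse homoclinic point outside the orbit of $p$ would lie in $\Lambda$. By Smale's homoclinic theorem [22], every neighborhood of $\Lambda$ would then contain a compact invariant set of positive entropy. This is impossible. Thus $\Lambda$ is the orbit of $p$, and connectedness gives $\Lambda=\{p\}$.

The hyperbolic equilibrium $p$ has a trivial unstable manifold and attracts $\mathcal C$ uniformly. Hence $d(f^k(x),p)$ and $\|Df^k(x)\|$ are $O(\lambda_0^k)$ uniformly on $\mathcal C$, for some $\lambda_0<1$. For $\lambda\in(\lambda_0,1)$, the metric

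$$P(x)=\sum_{k\ge0}\lambda^{-2k}Df^k(x)^\top\tilde P(f^k(x))\,Df^k(x)$$

has the required property. Finally, $\Phi(x)=(h_k(x)-h(p))_k\in\ell^2$ with the left shift is an immersion of finite gain. $\square$

The metric in (a) satisfies the hypotheses of [1, Theorem 3.3] with $\lambda_k=\lambda^k$. In this generic class, no mechanism can privatize a system beyond those already covered by contraction analysis.

## 4 Application in System Parameter Protection

Following [1], we treat a private parameter as a constant state:

$$z_{k+1}=A(\theta_k)z_k,\qquad\theta_{k+1}=\theta_k,\qquad h(z,\theta)=z.\tag{11}$$

Let $\mathcal C=\{z\in\mathbb R^n:|z|\le\mu\}\times\Theta$, where $\mu>0$ and $\Theta$ is compact and connected. For example, $\Theta$ may be an interval with the Rao–Fisher distance $|\log(\theta'/\theta)|$. With bounded noise, the bound of [1, Theorem 4.1] stays finite only when $\sup_\theta\|A(\theta)\|<1$. The next theorem settles the boundary case as well.

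**Theorem 4.1.** *Suppose $A(\theta)$ is continuous and $\|A(\theta)\|\le1$ on $\Theta$. The following are equivalent.*

1. *System (11) is privatizable.*
2. *For every $\epsilon>0$, it has an unbiased $\epsilon$-private mechanism with uniformly bounded variance.*
3. *The eigenvalues of $A(\theta)$ on the unit circle, with their multiplicities, do not depend on $\theta$.*

*Proof.* Theorem 3.5 gives $2\Rightarrow1$.

Assume 1 and fix $\lambda\in\mathbb C$ with $|\lambda|=1$. By the mean ergodic theorem,

$$\frac1J\sum_{k<J}\lambda^{-k}A(\theta)^k\to\Pi_\lambda(\theta),$$

the orthogonal projection of $\mathbb C^n$ onto $\ker(A(\theta)-\lambda)$. Corollary 3.6, applied to the real and imaginary parts, shows that $\Pi_\lambda$ is continuous. Its trace is an integer, so it is constant on $\Theta$. Unit-circle eigenvalues of a nonexpansive matrix are semisimple, so this trace is the multiplicity of $\lambda$. This proves 3.

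Assume 3. Dividing the characteristic polynomial by its fixed unit-circle factors leaves a monic polynomial with continuous coefficients and all roots in the open unit disc. By compactness, these roots lie in $\{|s|<\rho\}$ for a single $\rho<1$. The resolvent formula gives

$$A(\theta)^k=\sum_\lambda\lambda^k\Pi_\lambda(\theta)+R_k(\theta),\qquad R_k(\theta)=\frac1{2\pi i}\oint_{|s|=\rho}s^k(s-A(\theta))^{-1}ds,$$

where the sum runs over the unit-circle eigenvalues. All terms are continuous in $\theta$, and $\|R_k\|=O(\rho^k)$ uniformly. Define

$$\Phi(z,\theta)=\big((\Pi_\lambda(\theta)z)_\lambda,\ (R_k(\theta)z)_{k\ge0}\big),$$

regarding complex spaces as real. Under (11), the first components are multiplied by their $\lambda$, and the second component is shifted in $\ell^2$. The output is $\sum_\lambda\Pi_\lambda(\theta)z+R_0(\theta)z$. This is a nonexpansive immersion of finite gain, so Theorem 3.9 gives 2. $\square$

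For example, consider symmetric stochastic matrices on a fixed connected graph, with edge weights and diagonal entries bounded below by a positive constant. Their only unit-circle eigenvalue is the simple eigenvalue $1$. The weights and initial states of such a consensus network can therefore be protected together for all time. In contrast, the scalar system $z_{k+1}=\theta z_k$ with $\theta\in[1/2,1]$ is not privatizable.

## 5 A Numerical Example

The exo-system in [1, Section 5] is a rotation through a private angle $\omega$. Its output can be written as

$$h_k=\operatorname{Re}(ae^{i\omega k}),\qquad a\in\mathbb C,\quad|a|\le\mu,\quad\omega\in[\omega_1,1],$$

where we fix $0<\omega_1<1$. Its unit-circle eigenvalues move with $\omega$. We determine the optimal budget up to an additive constant.

**Proposition 5.1.** *Let $0<\sigma<\mu/\sqrt2$. For $k\ge1$, every $\sigma$-accurate mechanism has $\epsilon_k\ge\log k-O(1)$, and some unbiased $\sigma$-accurate mechanism has $\epsilon_k\le\log k+O(1)$. The constants depend only on $\sigma$, $\mu$, $\omega_1$ and the adjacency relation.*

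*Proof.* Put $T=k+1$, $a=\mu$ and $\Omega=(2\pi/T)\mathbb Z\cap[\omega_1,1]$. The vectors $u_\omega=(\mu\cos\omega j)_{j<T}$, $\omega\in\Omega$, are orthogonal and have squared norm $\mu^2T/2$.

Let $v$ be the unit vector along $y_{[0,k]}$, with $v=0$ if $y_{[0,k]}=0$. Since $|y_{[0,k]}-u_\omega|^2\ge|u_\omega|^2-\langle v,u_\omega\rangle^2$, accuracy gives

$$\mathbb E_\omega\big\langle v,u_\omega/|u_\omega|\big\rangle^2\ge1-2\sigma^2/\mu^2.$$

Sum over $\Omega$, and apply (2) and Bessel's inequality. This yields $Ne^{\epsilon_k}\ge(1-2\sigma^2/\mu^2)|\Omega|$. Since $|\Omega|$ grows linearly in $k$, the lower bound follows.

For the upper bound, choose $\beta\in(0,1)$ and $q,w>0$ such that $\mu/q$ and $1/w$ are integers. Let $w_k=2^{-j}w$, where $j\ge0$ is least with $2^j\ge k$. Use the following mechanism, with independent random choices.

1. Round the real and imaginary parts of $a$ randomly and without bias to neighboring points of $q\mathbb Z\cap[-\mu,\mu]$. Call the result $\hat a$.
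2. Draw $D$ uniformly from $[0,w)$, and put $\vartheta=\omega+D$.
3. With probability $\beta$, replace $\hat a$ by a uniform grid point and $\vartheta$ by a uniform point of $[0,1+w)$.
4. At time $k$, let $\hat\omega_k+D$ be the midpoint of the cell of the grid $w_k\mathbb Z$ that contains $\vartheta$. Publish

$$y_k=\frac{\operatorname{Re}(\hat ae^{ik\hat\omega_k})}{(1-\beta)s_k},\qquad s_k=\frac{\sin(kw_k/2)}{kw_k/2},\quad s_0=1.$$

Without replacement, $\hat\omega_k-\omega$ is uniform on $[-w_k/2,w_k/2]$. With replacement, $\hat a$ has mean zero. The mechanism is therefore unbiased.

Rounding adds at most $q^2/2$ to $\mathbb E|\hat a|^2$, and a uniform grid point has second moment $2\mu(\mu+q)/3$. Also, $s_k\ge1-w^2/24$. The variance of a real part is at most that of the complex variable, so

$$\operatorname{Var}y_k\le\frac{(1-\beta)(\mu^2+q^2/2)+2\beta\mu(\mu+q)/3}{(1-\beta)^2(1-w^2/24)^2}-\mu^2.\tag{12}$$

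This tends to zero as $\beta,q,w\to0$.

The grids are nested. Given $D$, the publication $y_{[0,k]}$ is thus determined by $\hat a$ and the cell at time $k$. For $k\ge1$, there are at most $n_k=2k(2\mu/q+1)^2(1+1/w)$ such pairs. Each has conditional probability at least $\beta/n_k$ under every initial state. Hence $\epsilon_k\le\log(n_k/\beta)$. $\square$

The first design in [1] has $\mu=300$ and Laplacian diversity $22.21$, which gives a root mean square error of $31.4$. Take $\beta=1/250$, $q=15$ and $w=1/8$. Then (12) gives an error below $29.2$, and $\epsilon_k\le\log k+15.84$ for $k\ge1$. The table compares the guarantees. Its second row applies ordinary composition to the same Laplacian noise, using only $|h_k|\le\mu$.

| Budget bound | $k=10$ | $k=100$ | $k=1000$ |
|---|---|---|---|
| Laplacian noise, as in [1] | $1.9\times10^3$ | $1.5\times10^7$ | $2.7\times10^{44}$ |
| Laplacian noise, composition | $3.0\times10^2$ | $2.7\times10^3$ | $2.7\times10^4$ |
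| Proposition 5.1 | $18.2$ | $20.5$ | $22.8$ |

The last row is still large by the usual standards of differential privacy. We have not optimized its additive constant, but no mechanism can improve the term $\log k$.

## 6 Conclusions

For continuous time-invariant systems on compact sets, finite privacy budgets at every accuracy are equivalent to a nonexpansive Wiener model, which can be taken time-invariant when the dynamics are onto. On connected sets, unbiased release with bounded variance is equivalent to a linear immersion of finite gain. These conditions admit some systems that are not incrementally stable, and they reduce to contraction in the generic setting of Theorem 3.11.

The criteria are structural, and we do not give an algorithm for checking them in general. The sharp dependence of (6) on the adjacency radius and the extension to systems with control inputs remain open.
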